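# Exact Chain Rules for Conditional Probability of Co-occurrence and the $E$-Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chain rule for conditional probabilities of co-occurrence, and the iterated formula for the $E$-integral of Wang and Yu, hold outside null sets that depend on the variables being conditioned on. We determine when all these null sets can be removed at once. For countably many random objects satisfying the usual existence hypothesis, one choice of versions makes both formulas hold at every point, for all events and integrands, over any class of fewer than $\max\{\aleph_2,\operatorname{add}(\mathcal N)\}$ index sets. Here $\operatorname{add}(\mathcal N)$ is the additivity of Lebesgue measure. An explicit family of binary variables shows that the bound is attained whenever a class of that size exists. Consequently, the null sets can always be removed for all index sets if and only if the continuum hypothesis holds. The same hypothesis is equivalent to the existence of a global specification for every probability measure on $\mathbb R^{\mathbb N}$. With no set-theoretic assumption, the example has no such versions that depend measurably on the index set.

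## 1. Introduction

When many variables are recorded together, as with coexisting diseases, words in documents or the values of a spatial field, one joint law is conditioned on many different groups of variables. Information may arrive at once or in stages, and the result should not depend on which. For index sets $I\subset J\subset L$ this is the chain rule

$$
P[X_{L\setminus I}\mid X_I](x,A\times B)=\int_A P[X_{L\setminus J}\mid X_J]\big((x,y),B\big)\,P[X_{J\setminus I}\mid X_I](x,dy). \tag{1.1}
$$

For arbitrary versions of the kernels, (1.1) holds only outside a null set that depends on $I,J,L$. An infinite sequence of variables has continuum many index sets, so these null sets cannot simply be collected and discarded.

Wang and Yu [15] developed a calculus for such kernels in which events may accompany the variables on both sides of the bar. It rests on an existence theorem for compact laws on countably generated $\sigma$-fields [15, Theorems 2.11 and 2.12], of the kind that goes back to Jiřina [9]. It leads to a chain rule [15, Theorem 3.7] and to the iterated formula for the $E$-integral [15, Theorem 6.1]. In that formula one finite ordering of the variables and one list of events are fixed, and the conditional identities hold almost everywhere.

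The closest work on removing the null sets comes from statistical mechanics, where an everywhere consistent family of kernels is called a specification. Goldstein [7], Preston [12] and Sokal [14] showed that every lattice random field with standard Borel spins has a specification. This covers the countable class of cofinite index sets. Sokal's theorems apply to more general families of $\sigma$-fields under countability conditions. Kuznetsov [11] treats partially ordered families that are approximated by a skeleton having only countably many members above each index. Kernels for all index sets form a global specification. Fernández and Pfister [5] constructed these for monotone models, and they are also available under uniqueness assumptions; see [4, Section 2.1]. We know of no earlier result that decides whether an arbitrary law has one.

*Contributions.* Put $\kappa^*=\max\{\aleph_2,\operatorname{add}(\mathcal N)\}$.

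1. Under the existence hypothesis of [15], the chain rule and the iterated $E$-integral formula can be made to hold everywhere over any class of fewer than $\kappa^*$ index sets. No structure is imposed on the class or on the dependence between the variables. In particular, every class of $\aleph_1$ index sets is covered.
2. If the continuum hypothesis (CH) fails, an explicit family of binary variables has a class of exactly $\kappa^*$ index sets for which this is impossible. If CH holds, the first result already covers all index sets. The threshold is therefore exact.
3. For the same variables, no everywhere consistent choice over all index sets is jointly measurable in the index set and the observation.

All theorems are proved in ZFC.

*Outline.* Section 2 states the main theorem. Section 3 gives its form for general $\sigma$-fields and for global specifications. Section 4 describes the example, and Section 5 treats the $E$-integral. The proofs are deferred: Appendix A has the lemmas, and Appendix B derives the results of the main text from them.

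## 2. Exact Families of Conditional Probabilities of Co-occurrence

### 2.1. Notation

Let $\mathbb N=\{0,1,\dots\}$ and $2^{\mathbb N}=\{0,1\}^{\mathbb N}$. Throughout, $\Lambda$ is a countable set and $X_i:(\Omega,\mathscr F,P)\to(\Omega_i,\mathscr F_i)$, $i\in\Lambda$, are random objects. For $I\subset\Lambda$, the object $X_I=(X_i)_{i\in I}$ takes values in the product space $(\Omega_I,\mathscr F_I)$, with $\Omega_\emptyset$ a single point. Its law is $P[X_I]$, and $\mu=P[X_\Lambda]$. The sub-$\sigma$-field of $\mathscr F_\Lambda$ generated by the coordinates in $I$ is $\mathscr G_I$.

We use the bracket notation of [15], abbreviating an event $\{X_\Lambda\in A\}$ to $A$. Thus $P[X_I,A]$ is the measure $C\mapsto P(X_I\in C,X_\Lambda\in A)$. For $H\subset\Lambda\setminus I$ and $A,B\in\mathscr F_\Lambda$, a *version* of $P[X_H,B\mid X_I,A]$ is a finite kernel $k$ from $\Omega_I$ to $\Omega_H$ such that

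$$
\int_C k(x,D)\,P[X_I,A](dx)=P(X_I\in C,\ X_H\in D,\ X_\Lambda\in A\cap B)
$$

for all $C\in\mathscr F_I$ and $D\in\mathscr F_H$. Events equal to $\Omega_\Lambda$ are omitted. As in [15], $k(x,\cdot)$ may be the zero measure at some points.

We write $\mathfrak c=2^{\aleph_0}$. The cardinal $\operatorname{add}(\mathcal N)$ is the least number of Lebesgue null sets whose union is not null. It lies between $\aleph_1$ and $\mathfrak c$.

### 2.2. Definitions and Theorems

**Definition 2.1.** The family $(X_i)_{i\in\Lambda}$ is *admissible* if every $\mathscr F_i$ is countably generated and every $P[X_i]$ is perfect. The latter means that for each measurable $\phi:\Omega_i\to\mathbb R$ there is a Borel set $B\subset\phi(\Omega_i)$ with $P(\phi(X_i)\in B)=1$.

**Comment 2.1.** Compact measures are perfect [3, Section 7.5]. So a family is admissible if each member satisfies the hypothesis of [15, Theorem 2.11], and in particular if each is a real random variable.

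**Definition 2.2.** Let $\mathcal I$ be a class of subsets of $\Lambda$. An *exact family over $\mathcal I$* is a choice of versions of $P[X_{J\setminus I}\mid X_I]$, for all $I\subsetneq J$ in $\mathcal I\cup\{\Lambda\}$, such that (1.1) holds for all $I\subsetneq J\subsetneq L$ in $\mathcal I\cup\{\Lambda\}$, all $A\in\mathscr F_{J\setminus I}$, all $B\in\mathscr F_{L\setminus J}$ and **every** $x\in\Omega_I$.

**Theorem 2.1.** *Let $\kappa^*=\max\{\aleph_2,\operatorname{add}(\mathcal N)\}$.*

1. *If $(X_i)_{i\in\Lambda}$ is admissible and $|\mathcal I|<\kappa^*$, there is an exact family over $\mathcal I$.*
2. *There is a countable family of $\{0,1\}$-valued random variables with the following property. If $\mathfrak c\ge\aleph_2$, some class of $\kappa^*$ index sets carries no exact family.*

**Corollary 2.1.** *Let $\kappa\le\mathfrak c$. Exact families exist for all admissible families and all classes of at most $\kappa$ index sets if and only if $\kappa<\kappa^*$. In particular, every admissible family has an exact family over all subsets of $\Lambda$ if and only if CH holds.*

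## 3. Coherent Systems of Kernels and Global Specifications

For a kernel $K$, a measure $\rho$ and a function $g\ge0$, we write $K(x)=K(x,\cdot)$, $\rho K=\int K(x)\,\rho(dx)$ and $Kg(x)=\int g\,dK(x)$.

**Definition 3.1.** Let $(\mathbb X,\mathscr X,\mu)$ be a probability space and $\mathscr G\subset\mathscr X$ a $\sigma$-field. A *$\mathscr G$-kernel* is a kernel $K$ from $(\mathbb X,\mathscr G)$ to $(\mathbb X,\mathscr X)$ such that each $K(x)$ is either zero or a probability measure with $K(x,A)=1_A(x)$ for all $A\in\mathscr G$.

A *coherent system* over a family $\mathbb G$ of sub-$\sigma$-fields consists of $\mathscr G$-kernels $K_{\mathscr G}$, $\mathscr G\in\mathbb G$, such that

$$
\mu K_{\mathscr G}=\mu,\qquad K_{\mathscr G}(x)K_{\mathscr H}=K_{\mathscr G}(x)\quad\text{for all }x\in\mathbb X\text{ and all }\mathscr G\subset\mathscr H\text{ in }\mathbb G .
$$

A coherent system over a class $\mathcal I$ of index sets is defined in the same way on $(\Omega_\Lambda,\mathscr F_\Lambda,\mu)$, with $\mathscr G_I$-kernels $K_I$ and pairs $I\subset J$ in $\mathcal I$.

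**Comment 3.1.** A $\mathscr G$-kernel satisfies $K(gg')=gKg'$ for nonnegative measurable $g,g'$ with $g$ $\mathscr G$-measurable. Hence $KK=K$. For a finite measure $\rho$, the identity $\rho K=\rho$ holds exactly when each $K(\cdot,B)$ is a version of $\rho(B\mid\mathscr G)$. In that case $K(x)\neq0$ for $\rho$-almost every $x$.

**Theorem 3.1.** *On a standard Borel probability space, every family of fewer than $\kappa^*$ countably generated sub-$\sigma$-fields carries a coherent system.*

**Theorem 3.2.** *A class of index sets carries an exact family if and only if it carries a coherent system.*

A *global specification* for $\mu$, in the sense of [5], is a coherent system over all subsets of $\Lambda$ in which every $K_I(x)$ is a probability measure. In [5] the kernels are indexed by the complements $\Lambda\setminus I$.

**Corollary 3.1.** *The following are equivalent.*

1. *CH holds.*
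2. *Every standard Borel probability space has a coherent system over all its countably generated sub-$\sigma$-fields.*
3. *Every Borel probability measure on $\mathbb R^{\mathbb N}$ has a global specification.*

*If CH fails, some Borel probability measure on $\{0,1\}^{\mathbb N}$ has no global specification.*

**Comment 3.2.** To replace the zero measures by probability measures, our proof uses one value of probability zero in each state space. For finite alphabets in which every letter has positive probability, CH gives exact families and coherent systems over all index sets. We do not decide whether it gives global specifications in that case.

## 4. A Family of Binary Variables That Attains the Bound

Let $\Theta=\{0,1,*\}^{\mathbb N\times\mathbb N}$. Let $\nu$ be the product measure on $\Theta$ under which the coordinate $\tau_{n,i}$ takes each of the values $0$ and $1$ with probability $2^{-n-3}$. Let $\lambda$ be fair coin-tossing measure on $2^{\mathbb N}$.

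On $\Omega=\Theta\times\{0,1\}\times2^{\mathbb N}$ take independent coordinates $T$, $Z$ and $\xi$, where $T$ has law $\nu$, $Z$ is a fair bit and $\xi$ has law $\lambda$. Put

$$
Y_{m,n}=(1-Z)\xi_m+Z\xi_n,\qquad m,n\in\mathbb N .
$$

Let $\mathcal D$ be the countable algebra of clopen subsets of $\Theta$, and let $\Lambda=\mathcal D\sqcup(\mathcal D\times\mathbb N\times\mathbb N)\sqcup\{\partial\}$. The variables are

$$
X_D=1_D(T),\qquad X_{(D,m,n)}=1_D(T)\,Y_{m,n},\qquad X_\partial=Z. \tag{4.1}
$$

The next two theorems hold whether the state spaces $\Omega_i$ are taken to be $\{0,1\}$ or $\mathbb R$.

**Theorem 4.1.** *If $\mathfrak c\ge\aleph_2$, the variables (4.1) have a class of exactly $\kappa^*$ index sets that carries no coherent system.*

**Theorem 4.2.** *The variables (4.1) have no coherent system over all subsets of $\Lambda$ such that $(I,x)\mapsto K_I(x,B)$ is Borel on $\{0,1\}^\Lambda\times\Omega_\Lambda$ for every $B\in\mathscr F_\Lambda$.*

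**Comment 4.1.** The obstruction is a form of the Borel–Kolmogorov paradox. Suppose that all $Y_{n,n}$ and all $Y_{n+1,n}$ are observed to be $0$, and use the natural versions of the conditional laws. Conditioning first on the $Y_{n,n}$ and then on the $Y_{n+1,n}$ gives $Z=1$ probability $1/2$. The opposite order gives $2/3$, because the first stage leaves $\xi_0$ undetermined when $Z=0$.

One such conflict can be repaired on a null set. The proofs produce so many conflicts that they cannot all be repaired together.

## 5. The Iterated $E$-Integral without Exceptional Sets

Let $k$ be a version of $P[X_H,B\mid X_I,A]$ and let $g:\Omega_{I\cup H}\to[0,\infty]$ be measurable. The $E$-integral of [15] is

$$
E_{[X_H,B]}(g\mid X_I,A)(x)=\int g(x,y)\,k(x,dy).
$$

**Theorem 5.1.** *Let $(X_i)_{i\in\Lambda}$ be admissible and $|\mathcal I|<\kappa^*$. There is one choice of versions of all the kernels $P[X_H,B\mid X_I,A]$, with $I\in\mathcal I$, $H\subset\Lambda\setminus I$ and $A,B\in\mathscr F_\Lambda$, that has the following property.*

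*Let $n\ge1$ and $I_0\subset\dots\subset I_n\subset\Lambda$, with $I_0,\dots,I_{n-1}\in\mathcal I$. Let $A_0,\dots,A_n\in\mathscr F_\Lambda$, and let $g:\Omega_{I_n}\to[0,\infty]$ be measurable. Define $g_n=g$ and*

$$
g_{k-1}=E_{[X_{I_k\setminus I_{k-1}},\,A_k]}\big(g_k\mid X_{I_{k-1}},\,A_0\cap\dots\cap A_{k-1}\big),\qquad k=n,\dots,1 .
$$

*Then, at every point of $\Omega_{I_0}$,*

$$
g_0=E_{[X_{I_n\setminus I_0},\,A_1\cap\dots\cap A_n]}(g\mid X_{I_0},A_0). \tag{5.1}
$$

**Comment 5.1.** For a signed integrand, apply (5.1) to its positive and negative parts. For admissible families, the iterated identities of [15, Theorem 6.1] are the almost everywhere form of (5.1) for one finite chain and one list of events. Here the same versions serve every chain in the class and every list of events.

Identity (1.1) is the case $n=2$ with trivial events. So the bound on $|\mathcal I|$ is optimal, and the conclusion holds for all admissible families and all index sets if and only if CH holds.

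## Appendix A. Lemmas

### A.1. Extending a coherent system

In this subsection $(\mathbb X,\mathscr X,\mu)$ is a standard Borel probability space, and $\mathcal M$ is the standard Borel space of subprobability measures on $\mathbb X$. The first lemma is standard.

**Lemma A.1.**

(a) *Let $\mathscr G\subset\mathscr H$, let $K$ be a $\mathscr G$-kernel and let $L$ be an $\mathscr H$-kernel. The set $\{x:K(x)L\ne K(x)\}$ belongs to $\mathscr G$. If $\rho\in\mathcal M$ and $\rho K=\rho L=\rho$, this set is $\rho$-null. If moreover $\mathscr G=\mathscr H$, then $K=L$ $\rho$-almost everywhere.*

(b) *If $\mathscr G$ is countably generated, there is a jointly measurable map $\Pi_{\mathscr G}:\mathcal M\times(\mathbb X,\mathscr G)\to\mathcal M$ such that, for every $\rho$, the kernel $K=\Pi_{\mathscr G}(\rho,\cdot)$ is a $\mathscr G$-kernel with $\rho K=\rho$.*

*Proof.* (a) Test equality of measures on a countable algebra generating $\mathscr X$. Then use the tower property and the uniqueness of conditional expectations.

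(b) Give $\mathbb X$ a compact metric topology generating $\mathscr X$. Take successively finer finite partitions generating $\mathscr G$, and let $\pi_n(x)$ be the cell of the $n$th partition containing $x$. Put $\rho_n(x)=\rho(\,\cdot\mid\pi_n(x))$, or $0$ if the cell is $\rho$-null.

Let $\Pi_{\mathscr G}(\rho,x)$ be the weak limit of $\rho_n(x)$ if it exists and gives mass one to every $\pi_n(x)$. Otherwise let it be $0$. This map is jointly measurable and is a $\mathscr G$-kernel for each $\rho$. Martingale convergence, applied to a countable dense set of continuous functions, shows that it agrees $\rho$-almost everywhere with a regular conditional probability of $\rho$ given $\mathscr G$. ∎

Recursive removal of null sets, as in Step 2 below, is the usual device for countable families; compare [7, 14]. Step 1 makes it possible to leave the old kernels unchanged at every point.

**Lemma A.2.** *Let $\mathbb G_0\subset\mathbb G_1$ be countable families of countably generated sub-$\sigma$-fields. Suppose that $\mathbb G_0$ contains the trivial $\sigma$-field and is closed under finite joins. Then every coherent system over $\mathbb G_0$ extends to one over $\mathbb G_1$.*

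*Proof.* For $\mathscr G\in\mathbb G_1$ put

$$
\mathcal R(\mathscr G)=\{K_{\mathscr A}(x):\ x\in\mathbb X,\ \mathscr A\in\mathbb G_0,\ \mathscr A\subset\mathscr G\}.
$$

These sets increase with $\mathscr G$. They contain $\mu$, which is the kernel of the trivial $\sigma$-field.

*Step 1. For each $\mathscr G\in\mathbb G_1$ there is a $\mathscr G$-kernel $L_{\mathscr G}$ with $\rho L_{\mathscr G}=\rho$ for all $\rho\in\mathcal R(\mathscr G)$.*

If $\mathscr G\in\mathbb G_0$, take $L_{\mathscr G}=K_{\mathscr G}$. Otherwise, the members of $\mathbb G_0$ contained in $\mathscr G$ form a countable directed family. Choose a cofinal sequence $\mathscr A_0\subset\mathscr A_1\subset\cdots$ in it, and define $\mathscr G$-kernels

$$
L_n(y)=\Pi_{\mathscr G}(K_{\mathscr A_n}(y),y).
$$

Let $\rho=K_{\mathscr A_n}(x)$. The set $\{y:K_{\mathscr A_n}(y)=\rho\}$ belongs to $\mathscr A_n$ and contains $x$, so it carries $\rho$. Hence $\rho L_n=\rho$. This proves $K_{\mathscr A_n}L_n=K_{\mathscr A_n}$.

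Now let $\rho\in\mathcal R(\mathscr G)$. By coherence, $\rho K_{\mathscr A_n}=\rho$ for all large $n$, and therefore $\rho L_n=\rho$ for all large $n$. By Lemma A.1(a), the sequence $L_n(y)$ is eventually constant for $\rho$-almost every $y$. Let $L_{\mathscr G}(y)$ be the eventual value when there is one, and $0$ otherwise. This kernel has the required property.

*Step 2. Removal of null sets.*

With $\mathscr H$ ranging over the members of $\mathbb G_1$ that contain $\mathscr G$, define the following sets in $\mathscr G$:

$$
N^0_{\mathscr G}=\bigcup_{\mathscr H}\{x:L_{\mathscr G}(x)L_{\mathscr H}\ne L_{\mathscr G}(x)\},\qquad
N^{k+1}_{\mathscr G}=\bigcup_{\mathscr H}\{x:L_{\mathscr G}(x,N^k_{\mathscr H})>0\}. \tag{A.1}
$$

Each $N^k_{\mathscr G}$ is null for every $\rho\in\mathcal R(\mathscr G)$. For $k=0$ this is Lemma A.1(a), since $\mathcal R(\mathscr G)\subset\mathcal R(\mathscr H)$. The inductive step follows from

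$$
\int L_{\mathscr G}(x,N^k_{\mathscr H})\,\rho(dx)=\rho(N^k_{\mathscr H})=0.
$$

If $\mathscr G\in\mathbb G_0$, then $L_{\mathscr G}(x)\in\mathcal R(\mathscr H)$ for every $x$ and every $\mathscr H\supset\mathscr G$. So in this case all the sets $N^k_{\mathscr G}$ are empty.

Put $N_{\mathscr G}=\bigcup_kN^k_{\mathscr G}$. Let $K_{\mathscr G}$ equal $0$ on $N_{\mathscr G}$ and $L_{\mathscr G}$ elsewhere. The old kernels are unchanged, and $\mu K_{\mathscr G}=\mu$. If $x\notin N_{\mathscr G}$ and $\mathscr H\supset\mathscr G$, then $L_{\mathscr G}(x,N_{\mathscr H})=0$, so

$$
K_{\mathscr G}(x)K_{\mathscr H}=L_{\mathscr G}(x)L_{\mathscr H}=K_{\mathscr G}(x).
$$

For $x\in N_{\mathscr G}$, both $K_{\mathscr G}(x)K_{\mathscr H}$ and $K_{\mathscr G}(x)$ vanish. ∎

### A.2. Coding inside a set of large measure

We use the following theorem of Bartoszyński [1]; see also [2, Section 5].

> There is a set $F_0\subset\mathbb N^{\mathbb N}$ of cardinality $\operatorname{add}(\mathcal N)$ with this property: for any sets $\Sigma(k)\subset\mathbb N$ with $|\Sigma(k)|\le k$, some $f\in F_0$ has $f(k)\notin\Sigma(k)$ for infinitely many $k$.

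The bound $k$ can be replaced by any strictly increasing integer function $\gamma$. To see this, replace each $f\in F_0$ by the function whose $n$th value codes $f|_{[0,\gamma(n+1))}$. A set of at most $\gamma(n)$ codes gives at most $k$ candidates for $f(k)$ whenever $\gamma(n)\le k<\gamma(n+1)$.

For $f\in\mathbb N^{\mathbb N}$ and $\tau\in\Theta$, define $\psi_f(\tau)\in2^{\mathbb N}$ by deleting the stars from $(\tau_{n,f(n)})_{n\in\mathbb N}$ and appending zeros if the result is finite. Each set $\{\tau:\psi_f(\tau)(k)=1\}$ is open.

The next lemma combines Bartoszyński's use of independent events with coding in the spirit of Kučera [10].

**Lemma A.3.** *There is $F\subset\mathbb N^{\mathbb N}$ with $|F|\le\operatorname{add}(\mathcal N)$ such that, for every compact $C\subset\Theta$ with $\nu(C)>1/2$, there are $f\in F$ and a continuous map $\sigma:2^{\mathbb N}\to C$ with $\psi_f\circ\sigma=\mathrm{id}$.*

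*Proof.* Take $F$ from Bartoszyński's theorem with the bound $\gamma(n)=2(n+1)8^{n+1}$. Fix $C$, and list the clopen sets as $D_0,D_1,\dots$.

For fixed $n$ and $\varepsilon\in\{0,1\}$, the events $\{\tau_{n,i}=\varepsilon\}$, $i\in\mathbb N$, are independent and have probability $2^{-n-3}$. For every Borel set $B$, Bessel's inequality gives

$$
\sum_i\big(\nu(B\mid\tau_{n,i}=\varepsilon)-\nu(B)\big)^2\le2^{n+3}.
$$

So at most $8^{n+1}$ of these differences exceed $2^{-n}$ in absolute value. Let $\Sigma(n)$ collect the corresponding indices $i$, for both values of $\varepsilon$ and for $B=C\cap D_k$, $k\le n$. Then $|\Sigma(n)|\le\gamma(n)$. Choose $f\in F$ such that $\Delta=\{n:f(n)\notin\Sigma(n)\}$ is infinite. Limits in $n$ below are taken along $\Delta$.

Let $R_{n,\varepsilon}:\Theta\to\Theta$ reset the coordinate $(n,f(n))$ to $\varepsilon$. Then

$$
\nu(R_{n,\varepsilon}^{-1}B)=\nu(B\mid\tau_{n,f(n)}=\varepsilon)\le2^{n+3}\nu(B). \tag{A.2}
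$$

A clopen set $D$ satisfies $R_{n,\varepsilon}^{-1}D=D$ for large $n$. Hence $\nu(D\cap R_{n,\varepsilon}^{-1}C)\to\nu(D\cap C)$. Approximating $C$ in measure by clopen sets gives $\nu(C\cap R_{n,\varepsilon}^{-1}C)\to\nu(C)$.

Thus $C$ belongs to the class of Borel sets $B$ with $\nu(B\setminus R_{n,\varepsilon}^{-1}B)\to0$ for $\varepsilon=0,1$. This class is closed under finite intersections. It is also closed under each $R_{m,\eta}^{-1}$, by (A.2) and because resets of different coordinates commute. We can therefore choose $n_0<n_1<\cdots$ in $\Delta$ so that the sets

$$
C_0=C,\qquad C_{k+1}=R_{n_k,0}^{-1}C_k\cap R_{n_k,1}^{-1}C_k
$$

satisfy $\sum_k\nu(C_k\setminus C_{k+1})<\nu(C)-1/2$. Then $\nu(\bigcap_kC_k)>1/2$.

The event that $\tau_{n,f(n)}=*$ for all $n$ has probability at least $1-\sum_n2^{-n-2}=1/2$. So it contains some $\tau\in\bigcap_kC_k$. For $v\in2^{\mathbb N}$ put

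$$
\sigma(v)=\lim_kR_{n_0,v_0}\cdots R_{n_k,v_k}\tau .
$$

Every term lies in $C$, and hence so does the limit. The map $\sigma$ is continuous, and $\psi_f(\sigma(v))=v$. ∎

### A.3. Null sets and sparse sets of coordinates

For $S\subset\mathbb N$, let $\lambda_S$ be the law on $2^{\mathbb N}$ under which the coordinates in $S$ are $0$ and the others are independent fair bits. For $h\in\mathbb N^{\mathbb N}$, call $S$ *$h$-sparse* if $|S\cap[0,h(j))|\le2j+3$ for all $j$.

**Lemma A.4.** *Let $\mathbb V$ be a measurable space, and let $N\subset\mathbb V\times2^{\mathbb N}$ be product measurable with $\lambda(N_t)=0$ for all $t\in\mathbb V$. There is a measurable $h:\mathbb V\to\mathbb N^{\mathbb N}$ such that $\lambda_S(N_t)=0$ whenever $S$ is $h(t)$-sparse.*

*Proof.* Call $U$ a *cover set* if $U=\bigcup_wB_w\times[w]$, where $w$ ranges over finite binary words, $[w]$ is the cylinder of $w$, and each $B_w$ is measurable.

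We claim that for every product measurable $B$ and every $\varepsilon>0$, some cover set $U\supset B$ has $\lambda(U_t\setminus B_t)\le\varepsilon$ for all $t$. The claim holds on the algebra of finite unions of sets $B_w\times[w]$, and it passes to countable unions. Suppose $B^n\downarrow B$, and let $U^n$ work for $B^n$ and $\varepsilon/2$. Put $U_t=U_t^{n(t)}$, where $n(t)$ is the least $n$ with $\lambda(B^n_t\setminus B_t)\le\varepsilon/2$. Since $n(t)$ is measurable, $U$ is a cover set, and it works for $B$ and $\varepsilon$. The monotone class theorem proves the claim.

For $r\ge1$ choose a cover set $U^r=\bigcup_wB^r_w\times[w]\supset N$ with $\lambda(U^r_t)\le2^{-r}$. Let $V^r_l(t)$ be the set of $u$ whose shortest initial word $w$ with $t\in B^r_w$ has length $l$. These sets partition $U^r_t$, and $V^r_l(t)$ depends only on the coordinates below $l$. Hence

$$
\lambda_S(V^r_l(t))\le2^{|S\cap[0,l)|}\lambda(V^r_l(t)).
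$$

Put $\beta_l(t)=\sum_r\lambda(V^r_l(t))$, so that $\sum_l\beta_l(t)\le1$. Let $h(t)(j)$ be the least $k$ with $\sum_{l>k}\beta_l(t)\le8^{-j}$. Then $h$ is measurable, $h(t)(0)=0$, and $\beta_l(t)=0$ for any $l$ exceeding all values of $h(t)$.

If $S$ is $h(t)$-sparse, grouping the terms with $h(t)(j-1)<l\le h(t)(j)$ gives

$$
\sum_r\lambda_S(U^r_t)\le\sum_l2^{|S\cap[0,l)|}\beta_l(t)\le1+\sum_{j\ge1}2^{2j+3}\,8^{1-j}<\infty .
$$

Since $N_t\subset U^r_t$ for all $r$, we get $\lambda_S(N_t)=0$. ∎

### A.4. Linked matchings

Regard $(m,n)\in\mathbb N\times\mathbb N$ as an edge between a left vertex $m$ and a right vertex $n$. A *matching* is a set of pairwise disjoint edges. Let $o$ be the left vertex $0$.

A pair of matchings $(a,b)$ is *linked* if $b$ does not cover $o$ and $a\triangle b$ is the edge set of a simple path starting at $o$. The path may have length zero. If it is infinite, we call the pair *infinitely linked*. In that case

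$$
a\setminus b=\{(m_k,n_k):k\in\mathbb N\},\qquad b\setminus a=\{(m_{k+1},n_k):k\in\mathbb N\},\qquad m_0=0, \tag{A.3}
$$

and we put $S(a,b)=\{m_k:k\in\mathbb N\}$.

A vertex is *used* by a pair if it is $o$ or is covered by $a\cup b$.

**Lemma A.5.** *Let $(a,b)$ be a finite linked pair.*

1. *For every finite matching $a'\supset a$, there is a finite $b'\supset b$ such that $(a',b')$ is linked.*
2. *For every finite matching $b'\supset b$ not covering $o$, there is a finite $a'\supset a$ such that $(a',b')$ is linked.*
3. *For every $k$, there are finite $a'\supset a$ and $b'\supset b$ such that $(a',b')$ is linked, has a longer path, and uses all left vertices below $k$.*

*In each case the new path can be taken to be the old path prolonged by at most one edge, leading to a previously unused vertex.*

*Proof.* Let $V_a$ be the set of vertices covered by $a$. Let $V_b$ consist of $o$ and the vertices covered by $b$. Then $V_a\triangle V_b=\{z\}$, where $z$ is the last vertex of the path.

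In (1), the edges of $a'\setminus a$ avoid $V_a$, so they can meet $V_b$ only at $z$. Add to $b$ all of them that avoid $z$. At most one edge remains, and it joins $z$ to an unused vertex. Part (2) is symmetric.

For (3), join $z$ to an unused vertex on the other side. Put this edge in $a$ if $z\notin V_a$, and in $b$ otherwise. Then join the remaining unused left vertices below $k$ to distinct unused right vertices, and put these edges in both matchings. ∎

A *labelling* $t$ assigns a finite matching $t(w)$ to each finite binary word $w$, subject to two rules:

- $t(w)\subset t(w')$ whenever $w'$ extends $w$;
- $t(w)$ does not cover $o$ when $w$ begins with $1$.

Let $\mathbb L$ be the space of labellings, with the product of the discrete topologies. For $c\in2^{\mathbb N}$, put $t[c]=\bigcup_nt(c|_n)$. This is a matching.

The next proof uses a form of almost disjoint coding [8]. Meeting a dense set while leaving one branch undisturbed is an idea from Kumabe–Slaman forcing; see [13]. The choice of the two branches in case (α) is the argument of Sierpiński used by Freiling [6].

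**Lemma A.6.** *Let $\mathbb A_i\subset\{c\in2^{\mathbb N}:c(0)=i\}$ for $i=0,1$. For each $c\in\mathbb A_0\cup\mathbb A_1$, let $h_c:\mathbb L\to\mathbb N^{\mathbb N}$ be Borel. Assume one of the following.*

(α) *$|\mathbb A_0|=|\mathbb A_1|=\aleph_2$.*

(β) *$\mathbb A_0\cup\mathbb A_1=2^{\mathbb N}$, and $h_c(t)=h(t[c])$ for a single function $h$.*

*Then there are $c\in\mathbb A_0$, $d\in\mathbb A_1$ and $t\in\mathbb L$ such that $(t[c],t[d])$ is infinitely linked and $S(t[c],t[d])$ is both $h_c(t)$-sparse and $h_d(t)$-sparse.*

*Proof.* *Step 1. Conditions.*

A *stem* $s$ of height $n\ge1$ is the restriction of a labelling to the words of length at most $n$. There are countably many stems. For $g\in2^{\mathbb N}$ write $s[g]=s(g|_n)$.

A *condition* is a pair $p=(s,G)$, where $s$ is a stem and $G\subset2^{\mathbb N}$ is finite. Put

$$
[p]=\{t\in\mathbb L:\ t\text{ extends }s,\ \ t[g]=s[g]\text{ for all }g\in G\}.
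$$

Copying the top labels of $s$ upward shows that $[p]\ne\emptyset$. Say that $q=(s',G')$ *refines* $p$ if $s'$ extends $s$, $G'\supset G$, and $s'[g]=s[g]$ for all $g\in G$. Refinement is transitive and implies $[q]\subset[p]$. Two further facts follow from the definitions.

(i) If $t\in[(s,G)]\cap[(s',G')]$, then any sufficiently high stem of $t$, together with $G\cup G'$, is a common refinement $r$ with $t\in[r]$.

(ii) If $p_{i+1}$ refines $p_i$ for each $i$ and the heights tend to infinity, then the union of the stems belongs to every $[p_i]$.

*Step 2. A countable set for each branch.*

Fix $c\in\mathbb A_0\cup\mathbb A_1$. By (i), the sets $[(s,G)]$ with $c\notin G$ form a base for a topology on $\mathbb L$. By (i) and (ii), it is a Baire space. This topology is finer than the product topology, so each set $\{t:h_c(t)(j)=k\}$ has the Baire property in it.

Hence, in this topology, there are open sets $U_{j,k}$ and dense open sets $W_i$ such that

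$$
h_c(t)(j)=k\iff t\in U_{j,k}\qquad\text{for all }j,k\text{ and all }t\in\textstyle\bigcap_iW_i. \tag{A.4}
$$

In particular, $\bigcup_kU_{j,k}$ is dense for each $j$.

Call $q=(s,G)$ *$(c,j)$-decisive* if $c\notin G$ and $[q]\subset W_j\cap U_{j,k}$ for some $k$. By density and (i), every condition $(s,G)$ with $c\notin G$ has a $(c,j)$-decisive refinement.

For each $j$ and each stem that occurs in a $(c,j)$-decisive condition, select one such condition with that stem. Let $M_c$ be the union of the sets $G$ in all the selected conditions. Then $M_c$ is countable and $c\notin M_c$.

*Step 3. Choice of $c\in\mathbb A_0$ and $d\in\mathbb A_1$ with $d\notin M_c$ and $c\notin M_d$.*

In case (α), take $\mathbb A\subset\mathbb A_0$ of size $\aleph_1$. Choose $d\in\mathbb A_1\setminus\bigcup_{c\in\mathbb A}M_c$, and then choose $c\in\mathbb A\setminus M_d$.

In case (β), fix $c\in\mathbb A_0$ and $d_0\in\mathbb A_1$. For $v\in\mathbb A_0$, addition of $v$ modulo $2$ is an automorphism of the binary tree that preserves first digits. It carries the topology and the function attached to $d_0$ to those attached to $d_0+v$. Transporting the selections of Step 2, we may take $M_{d_0+v}=M_{d_0}+v$. Then $d=d_0+v$ works for all but countably many $v$.

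*Step 4. Construction of $t$.*

We build successively finer conditions $(s,G)$ with $c,d\notin G$. Begin with height $1$, empty labels and $G=\emptyset$.

Any such condition can be refined so that $s[c]$ and $s[d]$ become prescribed finite matchings $a'\supset s[c]$ and $b'\supset s[d]$, provided $b'$ does not cover $o$. Indeed, choose a greater height $n$ at which $c$ and $d$ have separated from all members of $G$. Copy the labels upward to height $n$, and then replace those at $c|_n$ and $d|_n$ by $a'$ and $b'$. Call this a *free move*.

At the start of round $j=0,1,\dots$, the pair $(s[c],s[d])$ is linked. The round has three parts.

1. Take a $(c,j)$-decisive refinement of $(s,G\cup\{d\})$, and let $s'$ be its stem. Then $s'[g]=s[g]$ for $g\in G\cup\{d\}$. Let $(s',G')$ be the selected $(c,j)$-decisive condition with this stem. Since $G'\subset M_c$, it contains neither $c$ nor $d$. Pass to $p=(s',G\cup G')$. This refines $(s,G)$, and $[p]\subset W_j\cap U_{j,k_j}$ for some $k_j$. The matching along $d$ has not changed, so Lemma A.5(1) and a free move make the pair linked again.
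2. Do the same with $c$ and $d$ exchanged, using the sets attached to $d$. This gives a number $k'_j$. The enlarged matching along $d$ does not cover $o$, because $d(0)=1$. So Lemma A.5(2) and a free move make the pair linked again.
3. Apply Lemma A.5(3), with $k=\max(k_j,k'_j)$, by a free move.

Let $t$ be the union of the stems. By (ii) and (A.4), $h_c(t)(j)=k_j$ and $h_d(t)(j)=k'_j$ for all $j$. The path is only ever prolonged, and it grows in every round. So $(t[c],t[d])$ is infinitely linked.

After round $j$ the path has at most $3(j+1)$ edges, and therefore at most $2j+3$ left vertices. At that time all left vertices below $\max(k_j,k'_j)$ are used, so none of them joins the path later. This gives both sparseness conditions. ∎

### A.5. The conflict

Consider the variables (4.1). The map $X_\Lambda$ is continuous on the compact space $\Omega$, and it is injective because $Y_{m,m}=\xi_m$. We identify $\Omega$ with its image in $\Omega_\Lambda$. Let $\mu_\tau$ be the law of $(\tau,Z,\xi)$.

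For a family $O=(O_{m,n})$ of open subsets of $\Theta$, put

$$
I(O)=\mathcal D\cup\{(D,m,n):D\subset O_{m,n}\},\qquad a(O,\tau)=\{(m,n):\tau\in O_{m,n}\}.
$$

The coordinates in $I(O)$ determine $T$. On $\{T=\tau\}$ they generate the same $\sigma$-field as the variables $Y_{m,n}$ with $(m,n)\in a(O,\tau)$.

For a matching $a$ and $u\in2^{\mathbb N}$, let $Q(\tau,a,u)$ be the following law on $\Omega$. We have $T=\tau$, and $Z$ is fair. For each $(m,n)\in a$, we set $\xi_m=u_m$ if $Z=0$, and $\xi_n=u_m$ if $Z=1$. Given $Z$, the remaining coordinates of $\xi$ are independent and fair. Evaluating on cylinders shows that $Q$ is Borel in $(\tau,a,u)$.

**Lemma A.7.** *Let $I=I(O)$ and $I'=I(O')$. Consider a coherent system over a class containing $\mathcal D$, $I$, $I'$ and $I\cup I'$. Suppose that $K_{\mathcal D}=\mu_\tau$ on $\{T=\tau\}$, and that $a=a(O,\tau)$ and $b=a(O',\tau)$ are matchings.*

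1. *Each of the equalities*
$$
K_I(\tau,0,u)=Q(\tau,a,u),\qquad K_{I'}(\tau,0,u)=Q(\tau,b,u) \tag{A.5}
$$
*holds for $\lambda$-almost every $u$.*
2. *If $(a,b)$ is infinitely linked and $u=0$ on $S(a,b)$, at least one equality in (A.5) fails.*

*Proof.* (1) Coherence gives $\mu_\tau K_I=\mu_\tau$. So $K_I$ is a conditional law of $\mu_\tau$ given $\mathscr G_I$. Since $a$ is a matching, the variables $Y_{m,n}$, $(m,n)\in a$, are independent fair bits under either value of $Z$. Their values at the point $(\tau,0,u)$ are $u_m$, and the conditional law given these values is $Q(\tau,a,u)$. Conditional laws are unique $\mu_\tau$-almost everywhere, and on $\{Z=0\}$ the measure $\mu_\tau$ is a copy of $\lambda/2$. This proves the assertion for $I$. The proof for $I'$ is the same.

(2) Let $J=I\cup I'$ and $\omega=(\tau,0,u)$. Let $\Gamma$ be the atom of $\mathscr G_J$ containing $\omega$. Within $\Omega$,

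$$
\Gamma=\{T=\tau,\ \ Y_{m,n}=u_m\text{ for all }(m,n)\in a\cup b\}.
$$

Any finite measure $\rho$ with $\rho K_J=\rho$ satisfies

$$
\rho(\Gamma\cap\{Z=1\})=\rho(\Gamma)\,K_J(\omega,\{Z=1\}). \tag{A.6}
$$

Use the notation (A.3). When $Z=1$, the constraints from $a$ and from $b$ coincide, because $u_{m_k}=u_{m_{k+1}}=0$. When $Z=0$, the constraints from $a$ are those from $b$ together with $\xi_0=0$, and $b$ leaves $\xi_0$ free. The masses are therefore as follows.

| | $\Gamma\cap\{Z=0\}$ | $\Gamma\cap\{Z=1\}$ |
|---|---|---|
| $Q(\tau,a,u)$ | $1/2$ | $1/2$ |
| $Q(\tau,b,u)$ | $1/4$ | $1/2$ |

If both equalities in (A.5) held, coherence would make (A.6) apply to both rows. Then $K_J(\omega,\{Z=1\})$ would equal both $1/2$ and $2/3$. ∎

## Appendix B. Proofs of the Results in the Main Text

**Proof of Theorem 3.1.** Let $\mathbb G$ be the family. Either $|\mathbb G|\le\aleph_1$ or $|\mathbb G|<\operatorname{add}(\mathcal N)$.

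In the first case, write $\mathbb G=\{\mathscr G_\beta:\beta<\omega_1\}$, allowing repetitions. Let $\mathbb G_\alpha$ consist of the trivial $\sigma$-field and all finite joins of the $\mathscr G_\beta$ with $\beta<\alpha$. It is countable for $\alpha<\omega_1$. Start with the kernel $\mu$ for the trivial $\sigma$-field. Use Lemma A.2 at successor stages and take unions at limit stages. Each coherence condition involves at most two kernels, and no kernel is ever changed. So at stage $\omega_1$ we have a coherent system over a family containing $\mathbb G$.

For the second case, observe that fewer than $\operatorname{add}(\mathcal N)$ $\mu$-null sets in a countably generated $\mathscr G$ are contained in a single $\mu$-null set in $\mathscr G$. Indeed, $\mathscr G$ is generated by a measurable map into $[0,1]$. Null sets of the image measure contain none of its atoms, and its atomless part is either zero or Borel isomorphic to a multiple of Lebesgue measure.

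Now put $L_{\mathscr G}=\Pi_{\mathscr G}(\mu,\cdot)$ and repeat Step 2 of Lemma A.2 over $\mathbb G$, with $\mathcal R(\mathscr G)=\{\mu\}$. At each stage, replace the union in (A.1) by a $\mu$-null set in $\mathscr G$ containing it. The final verification of coherence is unchanged. ∎

**Proof of Theorem 5.1.** We first obtain a coherent system over $\mathcal I$.

Choose $\phi_i:\Omega_i\to[0,1]$ generating $\mathscr F_i$, and Borel sets $B_i\subset\phi_i(\Omega_i)$ with $P(\phi_i(X_i)\in B_i)=1$. Choose maps $s_i:B_i\to\Omega_i$ with $\phi_i\circ s_i=\mathrm{id}$. They are measurable, since $s_i^{-1}\phi_i^{-1}(B)=B\cap B_i$.

Let $\mu'$ be the law of $(\phi_i(X_i))_i$ on $\prod_iB_i$, and put $s=(s_i)_i$. Then $\mu'\circ s^{-1}=\mu$. Theorem 3.1 gives a coherent system $(K'_I)$ for $\mu'$. Define

$$
K_I(x)=K'_I\big((\phi_i(x_i))_{i\in I}\big)\circ s^{-1}
$$

if $\phi_i(x_i)\in B_i$ for all $i\in I$, and $K_I(x)=0$ otherwise. This is a $\mathscr G_I$-kernel, because the $\phi_i$ with $i\in I$ generate $\mathscr G_I$. Also $K_J(s(z))=K'_J(z)\circ s^{-1}$. Thus $\rho K'_J=\rho$ implies $(\rho\circ s^{-1})K_J=\rho\circ s^{-1}$, and $(K_I)$ is coherent.

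The rest of the proof applies to any coherent system over $\mathcal I$. Regard $K_I$ as a function of $x\in\Omega_I$ and, with $0/0=0$, put

$$
P[X_H,B\mid X_I,A](x,D)=\frac{K_I\big(x,\{z:z_H\in D\}\cap A\cap B\big)}{K_I(x,A)} .
$$

This is a version, because $P[X_I,A](dx)=K_I(x,A)\,P[X_I](dx)$. Since $K_I$ is a $\mathscr G_I$-kernel, a monotone class argument gives, at every point,

$$
E_{[X_H,B]}(g\mid X_I,A)=\frac{K_I(g1_{A\cap B})}{K_I1_A}. \tag{B.1}
$$

Put $A^k=A_0\cap\dots\cap A_k$. We show by downward induction that

$$
g_k=\frac{K_{I_k}(g1_{A^n})}{K_{I_k}1_{A^k}},\qquad 0\le k\le n-1 . \tag{B.2}
$$

For $k=n-1$ this is (B.1). Suppose it holds for some $k\ge1$. The numerator in (B.2) vanishes wherever the denominator does. Coherence and the $\mathscr G_{I_k}$-measurability of $g_k$ therefore give

$$
K_{I_{k-1}}(g_k1_{A^k})=K_{I_{k-1}}\big(g_k\,K_{I_k}1_{A^k}\big)=K_{I_{k-1}}K_{I_k}(g1_{A^n})=K_{I_{k-1}}(g1_{A^n}).
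$$

Together with (B.1), this proves (B.2) for $k-1$. For $k=0$, (B.2) is (5.1). ∎

**Proof of Theorem 3.2.** Given a coherent system, apply the last argument with $n=2$, trivial events and $g=1_{A\times B}$. This yields an exact family.

Conversely, let $k_I^J$ denote the version of $P[X_{J\setminus I}\mid X_I]$ in an exact family. Put $K_\Lambda(x)=\delta_x$. For $I\ne\Lambda$ put $\widetilde K_I(x)=\delta_{x_I}\otimes k_I^\Lambda(x_I,\cdot)$. Let $K_I(x)$ be $\widetilde K_I(x)$ divided by its total mass, or $0$ if that mass is $0$. Then $K_I$ is a $\mathscr G_I$-kernel. The total mass is $1$ almost everywhere, so $\mu K_I=\mu$.

For $I\subsetneq J\subsetneq\Lambda$, identity (1.1) with $L=\Lambda$ says that, for every $x$,

$$
\widetilde K_I(x)=\int\widetilde K_J(x_I,y)\,k_I^J(x_I,dy).
$$

Since $\widetilde K_JK_J=\widetilde K_J$, we obtain $\widetilde K_IK_J=\widetilde K_I$, and hence $K_IK_J=K_I$. The cases $I=J$ and $J=\Lambda$ are immediate. ∎

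**Proof of Theorem 4.1.** Fix a bijection $e$ from the triples $(w,m,n)$, with $w$ a finite binary word and $m,n\in\mathbb N$, onto $\mathbb N$. Encode a labelling $t$ by $\iota(t)\in2^{\mathbb N}$, where $\iota(t)(e(w,m,n))=1$ exactly when $(m,n)\in t(w)$. The map $\iota$ is continuous.

Take $F$ from Lemma A.3. Since $\mathfrak c\ge\aleph_2$, there are sets $\mathbb A_0,\mathbb A_1$ as in Lemma A.6(α). For $f\in F$ and $c\in\mathbb A_0\cup\mathbb A_1$, define the open sets

$$
O^{f,c}_{m,n}=\{\tau:\ \psi_f(\tau)(e(c|_k,m,n))=1\text{ for some }k\}.
$$

Let $\mathcal I$ consist of $\mathcal D$ and all the sets $I(O^{f,c})\cup I(O^{f,d})$, where $f\in F$ and $c,d\in\mathbb A_0\cup\mathbb A_1$. The case $c=d$ is included. Then $|\mathcal I|\le\kappa^*$.

Suppose $\mathcal I$ carries a coherent system. By uniqueness of conditional laws, $K_{\mathcal D}=\mu_\tau$ on $\{T=\tau\}$ for $\nu$-almost every $\tau$. Choose a compact set $C$ of such $\tau$ with $\nu(C)>1/2$. Take $f$ and $\sigma$ from Lemma A.3, and put $\tau(t)=\sigma(\iota(t))$. For every $t\in\mathbb L$ and $c\in\mathbb A_0\cup\mathbb A_1$,

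$$
\tau(t)\in C,\qquad a(O^{f,c},\tau(t))=t[c].
$$

The set

$$
N^c=\{(t,u):\ K_{I(O^{f,c})}(\tau(t),0,u)\ne Q(\tau(t),t[c],u)\}
$$

is Borel. By Lemma A.7(1), all its sections $N^c_t$ are $\lambda$-null. Let $h_c$ be the Borel function that Lemma A.4 attaches to $N^c$.

Lemma A.6 gives $c,d,t$ such that $(t[c],t[d])$ is infinitely linked and $S=S(t[c],t[d])$ is both $h_c(t)$-sparse and $h_d(t)$-sparse. Hence $\lambda_S(N^c_t\cup N^d_t)=0$. Choose $u\notin N^c_t\cup N^d_t$ with $u=0$ on $S$. Both equalities in (A.5) hold for this $u$, contradicting Lemma A.7(2).

So $\mathcal I$ carries no coherent system. Theorem 3.1 then forces $|\mathcal I|=\kappa^*$. ∎

**Proof of Theorem 4.2.** Suppose such a system exists, and fix one $\tau$ with $K_{\mathcal D}=\mu_\tau$ on $\{T=\tau\}$. For a matching $a$, let $O^a_{m,n}=\Theta$ if $(m,n)\in a$, and $O^a_{m,n}=\emptyset$ otherwise. Then $a(O^a,\tau)=a$. The map $a\mapsto I(O^a)$ is continuous on the closed set of matchings in $\{0,1\}^{\mathbb N\times\mathbb N}$.

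By joint measurability, the set

$$
N=\{(a,u):K_{I(O^a)}(\tau,0,u)\ne Q(\tau,a,u)\}
$$

is Borel. Its sections are null by Lemma A.7(1). Take $h$ from Lemma A.4, and apply Lemma A.6(β) to $h_c(t)=h(t[c])$. We obtain an infinitely linked pair $(a,b)$ with $\lambda_{S(a,b)}(N_a\cup N_b)=0$. As before, this contradicts Lemma A.7(2). ∎

**Proof of Theorem 2.1 and Corollary 2.1.** Part 1 of the theorem is contained in Theorem 5.1. Part 2 follows from Theorems 4.1 and 3.2.

If $\kappa^*\le\kappa\le\mathfrak c$, then $\mathfrak c\ge\aleph_2$ and part 2 applies. With part 1, this proves the first assertion of the corollary. For the second, take $\kappa=\mathfrak c$. Since $\operatorname{add}(\mathcal N)\le\mathfrak c$, we have $\mathfrak c<\kappa^*$ exactly when $\mathfrak c=\aleph_1$. ∎

**Proof of Corollary 3.1.** A standard Borel space has at most $\mathfrak c$ countably generated sub-$\sigma$-fields. So (1) implies (2) by Theorem 3.1. If CH fails, Theorem 4.1 refutes (2) and (3) and gives the last assertion.

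It remains to deduce (3) from CH. Let $\mu$ be a probability measure on $\mathbb R^{\mathbb N}$. Choose $r_i\in\mathbb R$ with $\mu\{x:x_i=r_i\}=0$. Theorem 3.1 gives a coherent system $(K'_I)$ over all $I\subset\mathbb N$ on the space $\prod_i(\mathbb R\setminus\{r_i\})$.

Call $x\in\mathbb R^{\mathbb N}$ *$I$-regular* if $x_i\ne r_i$ for all $i\in I$ and $K'_I(x_I)\ne0$. Put $K_I(x)=K'_I(x_I)$ at such points. At every other point put $K_I(x)=\delta_z$, where $z$ agrees with $x$ on $I$ and with $r$ off $I$. These are $\mathscr G_I$-kernels of total mass one, and $\mu K_I=\mu$.

Let $I\subsetneq J$. If $x$ is $I$-regular, then $K_I(x)$-almost every point is $J$-regular by Comment 3.1. Hence $K_I(x)K_J=K_I(x)$. If $x$ is not $I$-regular, then $z_j=r_j$ for $j\in J\setminus I$. So $z$ is not $J$-regular and $K_J(z)=\delta_z$. Again $K_I(x)K_J=K_I(x)$. Thus $(K_I)$ is a global specification for $\mu$. ∎
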